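# Doubly exponential convergence of an extrapolated RMIL CGP-based algorithm for constrained monotone equations with power-subanalytic data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Wang, Xia and Ma proved that their three-term RMIL conjugate gradient projection (CGP) method makes the residual of a solvable, continuous, monotone equation with convex constraints vanish along a subsequence. We embed that method in a deterministic path-following algorithm that uses only function values and projections. Under the same assumptions, its iterates converge to the solution nearest to the starting point. Suppose also that the mapping and the constraint set are power-subanalytic near that solution, for example semialgebraic, or built from analytic functions, maxima and real powers. Our main theorem shows that the residual and the error then decay doubly exponentially in the number of evaluations. Accuracy $\varepsilon$ thus costs $O(\log\log(1/\varepsilon))$ evaluations in exact arithmetic, with constants that depend on the problem. We assume no Lipschitz continuity, differentiability, Lipschitzian error bound or isolation of the solution. A lower bound shows that no deterministic method can improve this order on the whole class, or make its leading constant independent of the problem. The theorem applies to image denoising models with non-Lipschitz gradients.

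**Keywords:** constrained nonlinear equations; conjugate gradient projection method; vector extrapolation; subanalytic mapping; evaluation complexity; image denoising

## 1. Introduction

Monotone equations arise as optimality conditions in convex optimization, signal recovery and image restoration. We consider the constrained problem

$$F(a)=0,\quad a\in\Gamma, \tag{1.1}$$

where $\Gamma\subseteq\mathbb R^n$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone:

$$(F(a)-F(b))^{\mathrm T}(a-b)\ge0,\qquad a,b\in\mathbb R^n. \tag{1.2}$$

Two families of methods are relevant here. The first consists of Newton-type methods, which converge superlinearly at sufficiently regular solutions. Solodov and Svaiter [1] globalized them for monotone equations, and Zhou and Toh [2] replaced nonsingularity by a local error bound. Bolte, Daniilidis and Lewis [3] showed that locally Lipschitz tame mappings are semismooth, so that the nonsmooth Newton method applies at their regular zeros. Charisopoulos and Davis [4] treated nonisolated solutions of sharp semismooth problems using generalized gradients. With function values alone, Potra, Qi and Sun [5] obtained superlinear convergence for scalar and for certain composite semismooth equations, and Themelis and Patrinos [6] obtained it under metric subregularity and differentiability at the limit. These rates rely on local Lipschitz continuity and on an error bound of the form $\operatorname{dist}(a,\Gamma_*)\le c\|F(a)\|$, where $\Gamma_*$ is the solution set.

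The second family consists of derivative-free projection methods, which converge under much weaker assumptions. Liu et al. [7] and Hamiss, Alshahrani and Syed [8] proved global convergence without Lipschitz continuity. Li, Wang, Xia and Ma [9] introduced the three-term RMIL (TTRMIL) algorithm. Their main theorem gives $\liminf_k\|F(a_k)\|=0$ whenever (1.1) is solvable, without a rate. Linear rates are known for methods of this kind under Lipschitz continuity and an error bound [10]. Without an error bound, the optimal worst-case estimates for smooth monotone problems are polynomial in $1/\varepsilon$, even with higher derivatives [11].

Fast convergence to singular solutions has been obtained for structured problems by expanding a solution path in fractional powers. Morgan, Sommese and Wampler [12] did this for analytic systems, and Stoer, Wechs and Mizuno [13] for degenerate linear complementarity problems. These works are the closest to ours in spirit. Both use analytic defining equations and their derivatives.

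We show that a fast rate requires neither smoothness nor regularity of the solution. We construct one deterministic derivative-free algorithm, with TTRMIL as its safeguard, and prove the following.

- For every solvable problem (1.1), the iterates converge to the solution $\bar a$ nearest to the starting point (Theorem 1). This is the usual behavior of regularization methods, and it retains the guarantee of [9].
- If $F$ and $\Gamma$ are also power-subanalytic near $\bar a$, then the residual and the error after $N$ evaluations are $O(\exp(-c\varrho^N))$, where $c>0$ and $\varrho>1$ depend on the problem (Theorem 2, the main result).
- No deterministic method has such a bound with $\varrho>1$ independent of the problem, even when $n=1$ (Theorem 3).

For example, Theorem 2 covers $F(\alpha,\beta)=(\operatorname{sgn}(\alpha)|\alpha|^{1/\pi},\beta^3)$. At its zero, this mapping is not Lipschitz continuous, is not directionally differentiable, and violates the error bound above. We know of no earlier superlinear rate for the class of continuous monotone subanalytic equations, or even for the semialgebraic subclass.

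Several ingredients are classical. The regularization follows Browder [14], and extrapolation in a regularization parameter was studied for linear systems in [15]. Our predictor is a variant of minimal polynomial extrapolation [16], with bounded coefficients as in [17]. Tame geometry was applied to central paths in [18], and the lower bound adapts the interpolation idea of Brent, Winograd and Wolfe [19]. The new step is to show that a generically tilted path stays a polynomial distance away from the singularities of the data, and that a fitted recurrence predicts it well enough to land in this thin region.

Section 2 constructs the trial points, and Section 3 states the algorithm and proves the two convergence theorems. Section 4 gives the lower bounds, Section 5 treats image denoising, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $T_\Gamma$ is the projection onto $\Gamma$.

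## 2. The construction of trial points

We first recall what is needed from TTRMIL. Theorem 1 of [9], applied with constraint set $\mathbb R^n$, has the following consequence.

**(T)** *If $G:\mathbb R^n\to\mathbb R^n$ is continuous and monotone and has a zero, then, for every starting point and every $\delta>0$, TTRMIL returns a point $y$ with $\|G(y)\|\le\delta$ after finitely many evaluations of $G$.*

TTRMIL alone can be slow on very simple equations. By [9, Lemmas 1 and 3], its steps have length $O(\|F(a_k)\|)$ and do not increase the distance to a solution. For $F(a)=a^3$ and small $a_0>0$, this gives $a_{k+1}^{-2}\le a_k^{-2}+O(1)$. Reaching residual $\varepsilon$ therefore takes $\Omega(\varepsilon^{-2/3})$ iterations.

To take longer steps, we follow a regularized path. Put $R(a)=a-T_\Gamma[a]$. This mapping is continuous and monotone, and the projection inequality gives

$$R(a)^{\mathrm T}(a-b)\ge\|R(a)\|^2,\qquad b\in\Gamma. \tag{2.1}$$

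For a starting point $a_0$, a parameter $t\in(0,1)$ and a vector $u$ with $\|u\|\le1$, define

$$G_{t,u}(a)=F(a)+tR(a)+t^2(a-a_0-tu). \tag{2.2}$$

The term $tR$ selects feasible zeros, and the tilt $u$ will move the path off the singularities. The mapping $G_{t,u}$ is continuous and strongly monotone with modulus $t^2$. Hence it has a unique zero $x(t,u)$ [20, Section 6.4], and

$$\|a-x(t,u)\|\le t^{-2}\|G_{t,u}(a)\|,\qquad a\in\mathbb R^n. \tag{2.3}$$

A *mode* is a triple $(m,K,u)$, where $m\ge3$ and $K\ge1$ are integers, $u\in\mathbb Q^n$ and $\|u\|\le1$. For a given mode and an integer $\nu\ge1$, write $G_\nu=G_{2^{-\nu},u}$ and $x_\nu=x(2^{-\nu},u)$. A *window at level* $j\ge1$ is a list $y_j,\dots,y_{j+2m-1}$ such that

$$\|G_\nu(y_\nu)\|\le2^{-(K+2)\nu},\qquad j\le\nu<j+2m. \tag{2.4}$$

This condition can be checked by evaluation. By (2.3), it implies $\|y_\nu-x_\nu\|\le2^{-K\nu}$.

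From a window at level $j$, we try to construct one at level $j^+=j+\lceil j/m\rceil$. First, fit a linear recurrence to the window. Let $c=(c_0,\dots,c_{m-1})$ be the least-norm solution of

$$\min_{\|c\|_1\le2^m}\ \sum_{\nu=j}^{j+m-1}\Big\|y_{\nu+m}-\sum_{i=0}^{m-1}c_iy_{\nu+i}\Big\|^2. \tag{2.5}$$

Second, continue the window by this recurrence:

$$p_\nu=y_\nu\quad(j\le\nu<j+2m),\qquad p_{\nu+m}=\sum_{i=0}^{m-1}c_ip_{\nu+i}\quad(\nu\ge j+m). \tag{2.6}$$

Third, for $j^+\le\nu<j^++2m$, take one finite-difference Newton step:

$$y_\nu^+=p_\nu-J_\nu^{-1}G_\nu(p_\nu),\qquad J_\nu e_i=\frac{G_\nu(p_\nu+h_\nu e_i)-G_\nu(p_\nu)}{h_\nu},\qquad h_\nu=2^{-K\nu}, \tag{2.7}$$

where $e_1,\dots,e_n$ are the coordinate vectors. The trial *succeeds* if every $J_\nu$ is invertible and the points $y_\nu^+$ form a window at level $j^+$. Including this check, a trial uses at most $2m(n+2)$ evaluations of $F$ and as many projections.

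The next lemma shows that the predictor is accurate whenever the path has a power expansion. The exponents need not be known.

**Lemma 1.** *Fix a mode. Suppose that there are a set $\Lambda\subset[0,\infty)$ with at most $m$ elements and vectors $b_\lambda$ such that*

$$x_\nu=\sum_{\lambda\in\Lambda}b_\lambda2^{-\lambda\nu}+O(2^{-K\nu}). \tag{2.8}$$

*Then there is a constant $C$ such that, for every $j\ge1$ and every window at level $j$,*

$$\|p_\nu-x_\nu\|\le C\,2^{-(K-1)j},\qquad j\le\nu<j^++2m. \tag{2.9}$$

*Proof.* All constants below are independent of $j$ and of the window. Let $z_\nu$ be the sum in (2.8), and put $\eta=2^{-Kj}$. Then $\|x_\nu-z_\nu\|=O(\eta)$ for $\nu\ge j$, and $\|y_\nu-z_\nu\|=O(\eta)$ on the window. Write

$$X^{m-|\Lambda|}\prod_{\lambda\in\Lambda}(X-2^{-\lambda})=X^m-\sum_{i=0}^{m-1}c_i^*X^i.$$

The roots lie in $[0,1]$, so $\|c^*\|_1\le2^m$. Moreover, $z_{\nu+m}=\sum_ic_i^*z_{\nu+i}$ for all $\nu$. Hence the minimum in (2.5) is $O(\eta^2)$. Since $\|c\|_1\le2^m$, the defects

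$$D_\nu=z_{\nu+m}-\sum_{i=0}^{m-1}c_iz_{\nu+i}$$

satisfy $\|D_\nu\|=O(\eta)$ for $j\le\nu<j+m$.

By the definition of $z_\nu$, there are vectors $\beta_\lambda$ with

$$D_{j+i}=\sum_{\lambda\in\Lambda}\beta_\lambda(2^{-\lambda})^i,\qquad i\ge0.$$

The first $|\Lambda|$ of these equations form an invertible Vandermonde system whose matrix does not depend on $j$. Thus $\|\beta_\lambda\|=O(\eta)$. Since $2^{-\lambda}\le1$, we obtain $\|D_\nu\|\le C_1\eta$ for **all** $\nu\ge j$.

For $\nu\ge j+m$, (2.6) gives

$$p_{\nu+m}-z_{\nu+m}=\sum_{i=0}^{m-1}c_i(p_{\nu+i}-z_{\nu+i})-D_\nu.$$

Put $\Delta_\mu=C_1\eta+\max_{j\le\nu\le\mu}\|p_\nu-z_\nu\|$. Then $\Delta_{j+2m-1}=O(\eta)$, and $\Delta_{\mu+1}\le2^m\Delta_\mu$ for $\mu\ge j+2m-1$. Therefore

$$\Delta_{j^++2m-1}\le2^{m\lceil j/m\rceil}\Delta_{j+2m-1}=O(2^j\eta),$$

which proves (2.9). □

## 3. Algorithmic framework and convergence analysis

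There are countably many modes. Fix a list in which each mode occurs infinitely often. The algorithm keeps a mode while its trials succeed, and calls TTRMIL when a trial fails.

---

**Algorithm 1** Extrapolated TTRMIL algorithm

**Initialization.** Choose $a_0\in\mathbb R^n$ and $\delta\ge0$. Take the first mode and set $j_1=1$. Compute a window at level $j_1$ by applying TTRMIL to each $G_\nu$, with the tolerance in (2.4). Set $k=1$.

**Step 1.** Put $a_k=T_\Gamma[y_{j_k}]$, where $y_{j_k}$ is the first point of the current window. If $\|F(a_k)\|\le\delta$, stop.

**Step 2.** Perform the trial (2.5)–(2.7) with $j=j_k$.

**Step 3.** If the trial succeeds, keep the mode, accept the new window and set $j_{k+1}=j_k^+$. Otherwise, take the next mode in the list, set $j_{k+1}=j_k+1$, and compute a window at that level by TTRMIL, started at $a_k$.

**Step 4.** Increase $k$ by one and return to Step 1.

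---

**Remark 1.** *The algorithm accesses the problem only through $F$ and $T_\Gamma$, and it needs no constant or exponent of the problem. The stopping test merely truncates the sequence, so we analyze the infinite sequence obtained by ignoring it. Arithmetic and evaluations are exact.*

The first two assumptions are those of [9].

**(H1)** The solution set $\Gamma_*$ of (1.1) is nonempty.

**(H2)** The mapping $F$ is continuous and monotone on $\mathbb R^n$.

Under these assumptions, $\Gamma_*$ is closed and convex. We write $\bar a=T_{\Gamma_*}[a_0]$.

For the third assumption, consider the smallest family of subsets of the spaces $\mathbb R^d$ that is closed under finite unions, complements, products and coordinate projections, and that contains

- the real algebraic sets;
- the graphs over $[-1,1]^d$ of functions analytic near that cube;
- the graphs of $t\mapsto t^r$ on $(0,\infty)$, for all $r\in\mathbb R$.

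This is the o-minimal structure $\mathbb R_{\rm an}^{\mathbb R}$ [21, 22]. Its members are called *power-subanalytic*, or *definable* for short. A mapping is definable if its graph is. All semialgebraic sets and all bounded subanalytic sets are definable. So are sets and mappings obtained from definable ones by composition, inversion, differentiation, taking suprema, or any other first-order formula.

**(H3)** There is a closed ball $B$ of positive radius, centered at $\bar a$, such that $F|_B$ and $\Gamma\cap B$ are definable.

We use three published facts. For the first two see [22, Section 4] and [23, Chapter 4]; the third is [21, Proposition 4.5].

**(D1)** A definable mapping on an open set $U\subseteq\mathbb R^n$ is of class $C^2$ outside a definable set $S\subset U$ that is closed in $U$ and satisfies $\dim S<n$.

**(D2)** Definable mappings do not increase dimension. If $W\subset\mathbb R\times\mathbb R^n$ is definable and $\dim W\le n$, then the set of $u$ for which $\{t:(t,u)\in W\}$ is infinite is definable of dimension less than $n$. In particular, it is nowhere dense.

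**(D3)** A definable function $\varphi:(0,t_0)\to\mathbb R$ either vanishes for all small $t$, or satisfies

$$\varphi(t)=t^{r_0}\Phi(t^{r_1},\dots,t^{r_d})$$

for all small $t$. Here $r_0\in\mathbb R$, $r_1,\dots,r_d>0$, and $\Phi$ is a convergent power series with $\Phi(0)\ne0$.

In particular, a positive definable function lies between $t^M$ and $t^{-M}$ for some $M$ and all small $t$. A definable function that tends to zero is $O(t^\gamma)$ for some $\gamma>0$.

**Lemma 2.** *Under (H1) and (H2),*

$$\lim_{t\downarrow0}\ \sup_{\|u\|\le1}\|x(t,u)-\bar a\|=0. \tag{3.1}$$

*Proof.* Write $x=x(t,u)$ and $w=a_0+tu$. Take the inner product of $G_{t,u}(x)=0$ with $x-\bar a$. By (1.2) and (2.1),

$$\|R(x)\|^2+t(x-w)^{\mathrm T}(x-\bar a)\le0.$$

Consequently $(x-w)^{\mathrm T}(x-\bar a)\le0$, so $\|x-w\|\le\|\bar a-w\|$. Thus $x$ is bounded uniformly in $t$ and $u$, and $\|R(x)\|^2=O(t)$. Also,

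$$F(x)=-tR(x)-t^2(x-w)=O(t).$$

For any $t_k\downarrow0$ and $\|u_k\|\le1$, every cluster point of $x(t_k,u_k)$ therefore lies in $\Gamma_*$ and is at distance at most $\|\bar a-a_0\|$ from $a_0$. The only such point is $\bar a$. □

**Lemma 3.** *Under (H1)–(H3), the following statements hold.*

*(i) For each $u$ with $\|u\|\le1$, there is $\gamma>0$ such that $\|x(t,u)-\bar a\|=O(t^\gamma)$. For each $K\ge1$, there are a finite set $\Lambda\subset[0,K)$ and vectors $b_\lambda$ such that*

$$x(t,u)=\sum_{\lambda\in\Lambda}b_\lambda t^\lambda+O(t^K). \tag{3.2}$$

*(ii) There is a nowhere dense set $E\subset\mathbb R^n$ with the following property. If $\|u\|\le1$ and $u\notin E$, then there is $M>0$ such that, for all small $t$, the mapping $G_{t,u}$ is $C^2$ near the closed ball of radius $t^M$ about $x(t,u)$. On this ball,*

$$\|DG_{t,u}\|\le t^{-M},\qquad\|D^2G_{t,u}\|\le t^{-M}. \tag{3.3}$$

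*Proof.* For $a\in B$, we have $\|T_\Gamma[a]-\bar a\|\le\|a-\bar a\|$, and so $T_\Gamma[a]=T_{\Gamma\cap B}[a]$. Hence $R|_B$ is definable. Let $U$ be the interior of $B$. By Lemma 2, for small $t$ the point $x(t,u)$ is the unique zero of $G_{t,u}$ in $U$. It is therefore a definable function of $t$.

(i) The first estimate follows from (3.1) and (D3). Each coordinate of $x(t,u)$ is bounded, so in (D3) it either vanishes or has $r_0\ge0$. Truncating the series $\Phi$ gives (3.2).

(ii) Apply (D1) to $(F,R)$ on $U$, and let $S$ be the exceptional set. Define

$$W=\{(t,\,t^{-3}G_{t,0}(a)):0<t<1,\ a\in S\}.$$

This is a definable image of $(0,1)\times S$, so $\dim W\le n$. Since $G_{t,u}=G_{t,0}-t^3u$, we have $x(t,u)\in S$ if and only if $(t,u)\in W$. Let $E$ be the set of $u$ for which $(t,u)\in W$ for infinitely many $t$. By (D2), $E$ is nowhere dense.

Fix $u\notin E$ with $\|u\|\le1$. For all small $t$, the point $x(t,u)$ lies in the bounded open set $V=U\setminus S$. Put

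$$r(t)=\tfrac12\operatorname{dist}\big(x(t,u),\mathbb R^n\setminus V\big),$$

$$L(t)=1+\max_{\|a-x(t,u)\|\le r(t)}\big(\|DG_{t,u}(a)\|+\|D^2G_{t,u}(a)\|\big).$$

Both functions are positive, finite and definable. By (D3), there is $M>0$ such that $r(t)\ge t^M$ and $L(t)\le t^{-M}$ for all small $t$. □

The exponent $M$ is determined by the path and does not depend on the accuracy exponent $K$. We can therefore choose $K$ large enough to overcome it.

**Lemma 4.** *Under (H1)–(H3), there are a mode and an integer $j_*$ such that, in this mode, the trial succeeds from every window at every level $j\ge j_*$.*

*Proof.* Choose a rational vector $u\notin E$ with $\|u\|<1$, and take $M$ from Lemma 3(ii). Next choose an integer $K\ge4M+12$, and take $\Lambda$ from (3.2). Finally choose $m\ge\max\{3,|\Lambda|\}$. Lemma 1 applies to this mode.

Fix $\nu$ with $j^+\le\nu<j^++2m$, and put $t=2^{-\nu}$. We omit the subscript $\nu$ from $G,x,p,J,h$ and $y^+$. Since $\nu\le4j/3+2m$, (2.9) gives

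$$\|p-x\|=O(t^\sigma),\qquad\sigma=\tfrac34(K-1)>3M+8.$$

Also $h=t^K\le t^\sigma$. For large $j$, all the points $p$ and $p+he_i$ therefore lie in the ball of Lemma 3(ii). Taylor's formula gives

$$\|J-DG(p)\|\le\tfrac12\sqrt n\,t^{-M}h,\qquad\|G(p)-DG(p)(p-x)\|\le\tfrac12t^{-M}\|p-x\|^2.$$

Strong monotonicity implies $\|DG(p)v\|\ge t^2\|v\|$ for all $v$. Since $K>M+2$, it follows that $J$ is invertible for large $j$, with $\|J^{-1}\|\le2t^{-2}$. Hence

$$\begin{aligned}\|y^+-x\|&=\big\|J^{-1}\big(J(p-x)-G(p)\big)\big\|\\&\le t^{-M-2}\|p-x\|\big(\sqrt n\,h+\|p-x\|\big)=O(t^{2\sigma-M-2}).\end{aligned}$$

For large $j$, the point $y^+$ lies in the same ball. By (3.3),

$$\|G(y^+)\|=O(t^{2\sigma-2M-2}).$$

The choice of $K$ ensures that

$$2\sigma-2M-2-(K+2)=\tfrac K2-2M-\tfrac{11}2\ge\tfrac12.$$

Thus $\|G(y^+)\|\le t^{K+2}$ for large $j$. All estimates are uniform over the windows and over the $2m$ values of $\nu$, so the trial succeeds. □

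**Theorem 1.** *Under (H1) and (H2), every iteration of Algorithm 1 uses finitely many evaluations, $a_k\in\Gamma$ for $k\ge1$, and*

$$\lim_{k\to\infty}a_k=\bar a,\qquad\lim_{k\to\infty}\|F(a_k)\|=0.$$

*Proof.* Each $G_\nu$ satisfies the hypotheses of (T), so every call of TTRMIL is finite. Let $u_k$ be the tilt in use at iteration $k$. Since $T_\Gamma$ is nonexpansive and fixes $\bar a$, (2.3) and (2.4) give

$$\|a_k-\bar a\|\le2^{-j_k}+\|x(2^{-j_k},u_k)-\bar a\|. \tag{3.4}$$

As $j_k\ge k$, the assertions follow from Lemma 2 and the continuity of $F$. □

**Theorem 2.** *Under (H1)–(H3), only finitely many trials of Algorithm 1 fail. Let $N_k$ be the number of evaluations of $F$ up to and including $F(a_k)$. There are $c>0$ and $\varrho>1$ such that, for all large $k$,*

$$\max\{\|F(a_k)\|,\ \|a_k-\bar a\|\}\le\exp(-c\varrho^{N_k}). \tag{3.5}$$

*As $\varepsilon\downarrow0$, both quantities fall below $\varepsilon$ within*

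$$\frac{\ln\ln(1/\varepsilon)}{\ln\varrho}+O(1) \tag{3.6}$$

*evaluations of $F$ and projections onto $\Gamma$. The constants may depend on the problem, the starting point, the list of modes and the parameters of TTRMIL, but not on $\varepsilon$.*

*Proof.* Suppose that infinitely many trials fail. Then the algorithm passes through the whole list, so it enters the mode of Lemma 4 infinitely often. Since $j_k\to\infty$, it eventually does so at a level at least $j_*$. By Lemma 4, no later trial fails, which is a contradiction.

Thus, from some iteration $k_0$ onward, every trial succeeds in one fixed mode $(m,K,u)$. This need not be the mode of Lemma 4. With $\ell=2m(n+2)+1$, we have

$$j_k\ge(1+1/m)^{k-k_0},\qquad N_k=N_{k_0}+\ell(k-k_0),\qquad k\ge k_0. \tag{3.7}$$

Each of these iterations also uses $\ell$ projections.

Lemma 3(i) holds for every tilt. Together with (3.4), it gives $\|a_k-\bar a\|=O(2^{-\gamma j_k})$ for some $\gamma>0$. The function

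$$s\mapsto\max_{\|a-\bar a\|\le s}\|F(a)\|$$

is definable for small $s>0$ and tends to zero. By (D3), it is $O(s^\beta)$ for some $\beta>0$. Hence there is $c_1>0$ such that the left side of (3.5) is at most $\exp(-c_1j_k)$ for large $k$.

Put $\varrho=(1+1/m)^{1/\ell}$. By (3.7), $j_k\ge\varrho^{N_k-N_{k_0}}$, which proves (3.5). Since $N_{k+1}-N_k=\ell$ for $k\ge k_0$, (3.6) follows. □

## 4. Lower bounds

We now show that the form of Theorem 2 cannot be improved. A *deterministic method* chooses evaluation points $v_1,v_2,\dots$, where $v_k$ is an arbitrary function of $F(v_1),\dots,F(v_{k-1})$. As in Algorithm 1, the reported approximations are counted among these points.

**Theorem 3.** *Let $n\ge1$, $\Gamma=\mathbb R^n$ and $\varrho>1$. There is $A>0$ with the following property. For every deterministic method, there is a definable, Lipschitz continuous, strongly monotone mapping $F$, with zero $z$, such that*

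$$\min\{\|F(v_k)\|,\ \|v_k-z\|\}\ge\exp(-A\varrho^k),\qquad k\ge1. \tag{4.1}$$

*Proof.* It suffices to treat $n=1$. For larger $n$, let $F$ act as the scalar example on the first coordinate and as the identity on the others.

Choose an odd integer $q\ge3$ such that

$$\theta:=\varrho-1-\frac1{q(\varrho-1)}>0.$$

For a real power series $P(s)=\sum_ip_is^i$, put $|P|_*=\sum_i|p_i|2^i$. This norm is submultiplicative. Let $\mathcal P$ be the Banach space of series with finite norm and $p_1=\dots=p_{q-1}=0$. Let $\chi(w)$ be the real $q$th root of $T_{[-1,1]}[w]$, and define

$$\Psi_P(w)=w+P(\chi(w)),\qquad w\in\mathbb R.$$

For $0<|w|<1$, the derivative of $P\circ\chi$ is at most $\sum_{i\ge q}|p_i|\,i/q\le|P|_*$ in absolute value. For $|w|>1$, it vanishes. If $|P|_*\le1/2$, all difference quotients of $\Psi_P$ therefore lie in $[1/2,3/2]$. Its inverse $f_P$ is definable, has difference quotients in $[2/3,2]$, and vanishes at $P(0)$.

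Put $\varepsilon_k=\exp(-A\varrho^k)$ for $k\ge0$, with $A$ to be chosen. Starting from $P_0=0$, we construct $P_k\in\mathcal P$ and answers $w_k$ such that

$$|P_k-P_{k-1}|_*\le2^{-k-1},\qquad\Psi_{P_k}(w_i)=v_i\ \ (i\le k),\qquad|w_k|\ge2\varepsilon_k. \tag{4.2}$$

Suppose that this has been done through $k-1$. The previous answers determine $v_k$. For $i<k$, put $s_i=\chi(w_i)$, so that $\varepsilon_i^{1/q}\le|s_i|\le1$. Let

$$Q(s)=\prod_{i<k}(1-s/s_i),$$

let $\widetilde Q$ be the Taylor polynomial of $1/Q$ at zero of degree $q-1$, and put $H=Q\widetilde Q$. Then $H=1+O(s^q)$. Thus $H\in\mathcal P$, $H(0)=1$, and $H(s_i)=0$ for $i<k$.

The coefficient of $s^r$ in $1/Q$ has absolute value at most $(\sum_{i<k}|s_i|^{-1})^r$. Consequently,

$$|Q|_*\le\prod_{i=1}^{k-1}3\varepsilon_i^{-1/q},\qquad|\widetilde Q|_*\le q(2k)^{q-1}\varepsilon_{k-1}^{-(q-1)/q}.$$

For a constant $C_q$ depending only on $q$, it follows that

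$$\ln(\varepsilon_k|H|_*)\le-A\varrho^k+\frac{A\varrho^k}{q(\varrho-1)}+\frac{q-1}{q}A\varrho^{k-1}+C_qk=-A\theta\varrho^{k-1}+C_qk.$$

Fix $A$, depending only on $\varrho$ and $q$, so large that this bound implies $3\varepsilon_k|H|_*\le2^{-k-1}$ for every $k\ge1$. Set

$$P_k=P_{k-1}\pm3\varepsilon_kH,$$

with the sign chosen so that $|v_k-P_k(0)|\ge3\varepsilon_k$. Then $|P_k|_*\le1/2$, and the previous answers are preserved. The answer $w_k=f_{P_k}(v_k)$ satisfies $|w_k|\ge2\varepsilon_k$, so (4.2) holds.

The series $P_k$ converge in $\mathcal P$ to some $P$ with $|P|_*\le1/2$. For $F=f_P$, we have $F(v_k)=w_k$ for all $k$, so the method does generate these points on $F$. Finally, $|v_k-z|\ge|w_k|/2\ge\varepsilon_k$. □

On this mapping, accuracy $\varepsilon$ requires at least $(\ln\ln(1/\varepsilon)-\ln A)/\ln\varrho$ evaluations. The order in (3.6) is therefore optimal. Since $\varrho>1$ is arbitrary, its leading constant must depend on the problem.

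The next result shows that (H3) cannot be omitted. Nor can it be replaced by definability in an arbitrary o-minimal structure.

**Corollary 1.** *Let $n=1$ and $\Gamma=\mathbb R$. For every deterministic method, there is a mapping $F$ satisfying (H1) and (H2), and definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [22], such that $|F(v_k)|\ge c/k$ for some $c>0$ and all $k\ge1$.*

*Proof.* Let $\psi$ be the odd increasing homeomorphism of $\mathbb R$ given by $\psi(w)=1/\ln\ln(1/w)$ for $0<w\le e^{-e}$ and by $\psi(w)=e^ew$ for $w\ge e^{-e}$. A deterministic method applied to $\psi\circ f$ is also a deterministic method for $f$. Take $f$ from Theorem 3 with $\varrho=2$, increasing $A$ if necessary so that $A\ge e$. Then $F=\psi\circ f$ has the required properties, and

$$|F(v_k)|\ge\frac1{\ln A+k\ln2}.\qquad\square$$

## 5. Image denoising applications

The application in [9] is the two-phase removal of salt-and-pepper noise [24, 25]. The first phase selects a set $\mathcal N$ of corrupted pixels in an observed image $o$, whose intensities lie in $[s_{\min},s_{\max}]$. Let $\mathcal M_i$ be the set of neighbors of pixel $i$. The second phase minimizes

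$$f(v)=\sum_{i\in\mathcal N}\Big\{\sum_{j\in\mathcal M_i\setminus\mathcal N}2\phi(v_i-o_j)+\sum_{j\in\mathcal M_i\cap\mathcal N}\phi(v_i-v_j)\Big\},\qquad v\in\mathbb R^{\mathcal N},$$

where $\phi$ is an edge-preserving potential.

**Corollary 2.** *Suppose that $\phi$ is even, convex and continuously differentiable, and that $\phi'$ is definable on each compact interval. Apply Algorithm 1 to $F=\nabla f$ and $\Gamma=[s_{\min},s_{\max}]^{\mathcal N}$. Then its iterates converge to a global minimizer $\bar a$ of $f$. It obtains*

$$\max\{\|\nabla f(a_k)\|,\ \|a_k-\bar a\|,\ f(a_k)-f(\bar a)\}\le\varepsilon$$

*within $O(\log\log(1/\varepsilon))$ gradient evaluations, with constants depending on the image and on $\phi$.*

*Proof.* The function $f$ is convex and continuously differentiable, which gives (H2). Projection onto $\Gamma$ increases none of the numbers $|v_i-o_j|$ and $|v_i-v_j|$, and $\phi$ is nondecreasing on $[0,\infty)$. A minimizer of $f$ over the compact box $\Gamma$ is therefore a global minimizer, which gives (H1). Assumption (H3) holds because $\Gamma$ is a box and each coordinate of $F$ is a finite linear combination of values of $\phi'$ at affine functions. Theorem 2 and the inequality $f(a_k)-f(\bar a)\le\|\nabla f(a_k)\|\,\|a_k-\bar a\|$ complete the proof. □

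The corollary covers the Huber potential used in [9], the potential $\sqrt{t^2+\alpha}$ with $\alpha>0$, and $|t|^\alpha$ for every real $\alpha>1$. For $1<\alpha<2$, the derivative of the last potential is not Lipschitz continuous at zero, which is the value of its argument in flat regions of an image.

## 6. Conclusions

Under the assumptions of [9], the extrapolated algorithm converges to the nearest solution. If the mapping and the constraint set are also power-subanalytic near that solution, it reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ evaluations, however nonsmooth or degenerate the solution is. This order is optimal among deterministic methods, and its leading constant necessarily depends on the problem.

The result is asymptotic. We give no bound on the work spent before the last failed trial. The corrector stores an $n\times n$ matrix, and the analysis assumes exact arithmetic. We report no numerical experiments and make no claim about practical efficiency in large dimensions. It would be useful to bound the initial phase for structured families, and to decide whether the rate persists when $F$ is power-subanalytic but $\Gamma$ is an arbitrary closed convex set.
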